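# A localization barrier for conditional gradient augmented Lagrangian methods on sparse max-cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the max-cut semidefinite program with $n$ vertices, the conditional gradient augmented Lagrangian method (CGAL) has feasibility gap $\mathcal O(n/\sqrt k)$ after $k$ iterations. We show that this bound is nearly attained on typical sparse instances. Take any bounded-degree graph with bounded weights and no isolated vertices, and perturb the weights by Gaussian noise of fixed variance. With high probability, CGAL with an exact linear minimization oracle has gap at least $n^{1-o(1)}/\sqrt k$ during its first $n^{1-o(1)}$ iterations. This holds for all polynomially bounded penalties and dual step-sizes, when the method starts from the identity matrix and the zero multiplier. On grids with uniform random weights, where the solution has rank one, the loss is only polylogarithmic. We also show that a less accurate oracle can be exponentially faster. With a randomized approximate oracle and the decreasing dual step-size rule, CGAL reaches any fixed normalized accuracy in expected objective and $\ell_1$ feasibility within $\mathcal O(\log^3 n)$ iterations. On the random grids, the exact oracle needs $n/\mathrm{polylog}(n)$.

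## 1 INTRODUCTION

We study the semidefinite relaxation of max-cut,

$$
\underset{x}{\text{maximize}}\ \ \operatorname{tr}(cx)\qquad\text{subject to}\qquad x\in\mathcal X\ \ \&\ \ \operatorname{diag}(x)=\mathbf 1, \tag{P}
$$

where $\mathcal X=\{x\in\mathbb S^n_+:\operatorname{tr}(x)=n\}$. The cost is $c=\frac14\sum_e w_e b_eb_e^\top$, where $w_e$ is the weight of the edge $e=\{i,j\}$ and $b_e=\mathbf e_i-\mathbf e_j$.

This is a leading application of CGAL (Yurtsever et al., 2019). Each iteration calls the linear minimization oracle (lmo) of $\mathcal X$, which computes one extreme eigenvector. The guarantee for CGAL gives a feasibility gap of $\mathcal O(n/\sqrt k)$. Since $\|\mathbf 1\|=\sqrt n$, it takes order $n$ iterations for this bound to certify even constant relative accuracy.

Yurtsever et al. (2019) observe a rate of $1/k$ or better on graphs with up to $2000$ vertices, and they suggest CGAL as a route to very large semidefinite programs (SDPs). Whether it can serve that purpose depends on whether the first $n$ iterations are really needed.

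The classical lower bounds for conditional gradient methods do not decide this. They count the atoms needed to represent an approximate solution, and (P) has approximate solutions whose rank does not grow with $n$. A graph with many connected components gives an elementary slow example, because each eigenvector can be confined to one component. That example says nothing about a mesh or an expander.

We prove that random weights confine the eigenvectors almost as effectively as disconnection does. Our results are as follows.

- **Every bounded-degree graph is hard after a Gaussian perturbation** (Theorem 3.1), provided it has no isolated vertices. With an exact oracle, the gap stays above $n^{1-o(1)}/\sqrt k$ for $n^{1-o(1)}$ iterations. We start from the identity and the zero multiplier. The penalties and step-sizes must be nonnegative and polynomially bounded, but they may be chosen with full knowledge of the instance.
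- **Neither large weights nor high rank is needed** (Theorem 3.2). The same bound holds, up to polylogarithmic factors, on grids with independent uniform weights in $[1-\delta,1]$. There the unique solution is a single atom.
- **An approximate oracle avoids the barrier** (Theorem 3.3). If we stop the continuous-time power method early, CGAL with its decreasing dual step-size rule needs only $\mathrm{poly}(1/\epsilon)\log^3 n$ iterations. This guarantee is in expectation and measures feasibility in the $\ell_1$ norm. Our lower bounds hold in that norm as well.

Section 2 recalls CGAL and defines the class of methods we cover. Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. The proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Inequalities between vectors are entrywise. $\operatorname{Diag}(p)$ is the diagonal matrix with diagonal $p$. For a vertex set $\mathcal W$, $c[\mathcal W]$ is a principal submatrix and $u[\mathcal W]$ is a subvector. The optimal value of (P) is $f^\star$, and $x^\star$ is a solution. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

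## 2 PRELIMINARIES

### 2.1 CGAL for Max-cut

Set $x_1=I$, $y_1=0$, $\eta_k=2/(k+1)$ and $\lambda_k=\lambda_0\sqrt{k+1}$. On (P), CGAL reads

$$
\begin{aligned}
u_k&=\text{a top unit eigenvector of } c-\operatorname{Diag}\big(y_k+\lambda_k(\operatorname{diag}(x_k)-\mathbf 1)\big),\\
x_{k+1}&=(1-\eta_k)x_k+\eta_ks_k,\qquad s_k=n\,u_ku_k^\top,\\
y_{k+1}&=y_k+\sigma_{k+1}(\operatorname{diag}(x_{k+1})-\mathbf 1).
\end{aligned}\tag{1}
$$

There are two rules for the dual step-size. Both ensure $0\le\sigma_{k+1}\le\lambda_0$ and $\|y_{k+1}\|\le D_{\mathcal Y}$. The *decreasing* rule also imposes $\sigma_{k+1}\le\lambda_0/(2\sqrt{k+1})$. Taking $\sigma_k=0$ gives the quadratic penalty method HCGM (Yurtsever et al., 2018).

The diameter of $\mathcal X$ is $\sqrt2\,n$, so Theorem 3.1 of Yurtsever et al. (2019) gives

$$
\|\operatorname{diag}(x_k)-\mathbf 1\|=\mathcal O\!\left(\frac{n+(D_{\mathcal Y}+\|y^\star\|)/\lambda_0}{\sqrt k}\right). \tag{2}
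$$

The usual optimal multiplier satisfies $\operatorname{Diag}(y^\star)(x^\star)^{1/2}=c\,(x^\star)^{1/2}$. Taking Frobenius norms gives $\|y^\star\|\le\|c\|\sqrt n$. Hence (2) is $\mathcal O(n/\sqrt k)$ when $D_{\mathcal Y}=\|c\|\sqrt n$ and $\lambda_0\ge\|c\|/\sqrt n$. We use (2) only for comparison.

### 2.2 Monotone Sequences

Up to a multiple of the identity, the query in (1) is $c$ minus a nonnegative combination of the diagonals of earlier atoms. Our lower bounds use no other feature of CGAL.

**Definition 2.1.** A sequence of atoms $s_k=nu_ku_k^\top$, $\|u_k\|=1$, is *$(\Lambda,\tau)$-monotone* if for each $k$ there are $\alpha_{kj}\ge0$ with $\sum_j\alpha_{kj}\le\Lambda$ such that

$$
p_k=\sum_{j<k}\alpha_{kj}\operatorname{diag}(s_j)\quad\text{satisfies}\quad u_k^\top\big(c-\operatorname{Diag}(p_k)\big)u_k\ \ge\ \lambda_{\max}\big(c-\operatorname{Diag}(p_k)\big)-\tau .
$$

An exact oracle has $\tau=0$. In (1), the coefficients sum to at most $\lambda_k+\sum_{i=2}^k\sigma_i\le2\lambda_0k$. So the first $n$ atoms of CGAL are $(2\lambda_0n,0)$-monotone under either rule.

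The definition allows any penalty schedule and any nonnegative dual steps taken at convex combinations of $I$ and earlier atoms. It therefore covers line-search and fully corrective variants, and dual subgradient ascent. It also covers the fixed-penalty and double-loop schemes of Gidel et al. (2018) and Liu et al. (2019), applied to (P) from the same starting point.

## 3 MAIN RESULTS

### 3.1 The Localization Barrier

Random weights create many small vertex sets on which $c$ has an unusually large eigenvalue. We call them *traps*. An eigenvector with a large eigenvalue decays quickly outside the traps, and this remains true after subtracting any nonnegative diagonal matrix from $c$.

The top eigenvalues of different traps are separated by much more than the interaction between them. The oracle can therefore use only the traps it has already visited and the best unvisited one. After $k$ calls, almost all of the trace lies on $k$ traps, whereas feasibility requires it to be spread over all $n$ vertices.

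### 3.2 Lower Bounds

We call $c$ **$(a,S)$-hard** if the following holds. For every $k\le n/S$, every $(n^a,n^{-a-14})$-monotone sequence $s_1,\dots,s_k$, and every $x\in\operatorname{conv}\{s_1,\dots,s_k\}$,

$$
\|\operatorname{diag}(x)-\mathbf 1\|\ \ge\ \frac{n}{\sqrt{Sk}}\qquad\text{and}\qquad\|\operatorname{diag}(x)-\mathbf 1\|_1\ \ge\ n. \tag{3}
$$

This is a property of the instance, and it applies to all such sequences at once.

**Theorem 3.1.** *Fix $a\ge0$, $\Delta\ge2$ and $\delta>0$. There is a constant $C=C(a,\Delta,\delta)$ with the following property. Take any graph on $n$ vertices with all degrees in $[1,\Delta]$, and any $\bar w_e\in[-1,1]$. Let the weights $w_e\sim\mathcal N(\bar w_e,\delta^2)$ be independent. Then, with high probability, $c$ is $(a,S)$-hard for*

$$S=n^{C/\log\log n}.$$

*The probability bound is uniform over the graph and the means $\bar w_e$.*

**Theorem 3.2.** *Fix $a\ge0$, $d\ge1$ and $\delta\in(0,\frac12]$. There is a constant $C=C(a,d,\delta)$ with the following property. Give the grid $\{1,\dots,m\}^d$, with $n=m^d$, independent weights uniform on $[1-\delta,1]$. Then, with high probability, $c$ is $(a,S)$-hard for*

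$$S=(\log n)^C.$$

**Consequences for CGAL.** Since $\eta_1=1$, the iterate $x_{k+1}$ lies in $\operatorname{conv}\{s_1,\dots,s_k\}$. So (3) applies whenever $\lambda_0\le n^{a-1}/2$, for every $D_{\mathcal Y}$. The bound $\mathcal O(n/\sqrt k)$ is thus tight within a factor $\mathcal O(\sqrt S)$ at every $k\le n/S$. Taking $k=\lfloor n/S\rfloor$ also shows that any feasibility guarantee of the form $C_n/k$ needs $C_n\ge n^{3/2-o(1)}$ on these instances.

**Variants that retain the starting point.** Line-search may produce $x=(1-t)I+t\bar x$ with $\bar x\in\operatorname{conv}\{s_1,\dots,s_k\}$. Both gaps of $x$ are $t$ times those of $\bar x$, and $\operatorname{tr}(cx)-\operatorname{tr}(c)\le2tn\|c\|$. Hence any such point that improves on $I$ by $\epsilon n\|c\|$ satisfies (3) with the right-hand sides multiplied by $\epsilon/2$.

**Regularity does not help.** In Theorem 3.2, let $\chi\in\{\pm1\}^n$ be the parity vector of the grid, and let $y^\star(v)=\frac12\sum_{e\ni v}w_e$. Then $\operatorname{Diag}(y^\star)-c$ is positive semidefinite with kernel spanned by $\chi$. So $\chi\chi^\top$ is the unique solution and strict complementarity holds. Slater's condition holds at $I$. A single oracle call at $y^\star$ would solve the problem exactly.

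### 3.3 Escaping with an Approximate Oracle

Given a query matrix $q$ and a parameter $\beta>0$, draw a fresh $\xi\sim\mathcal N(0,I)$ and return

$$
u=\frac{\exp(\beta q/2)\,\xi}{\|\exp(\beta q/2)\,\xi\|}. \tag{4}
$$

This is the continuous-time power method stopped at a finite time. It is also the rank-one sketch of Carmon et al. (2019). It satisfies $\mathbb E\,u^\top qu\ge\lambda_{\max}(q)-\log(4n)/\beta$, and it becomes exact as $\beta\to\infty$.

**Theorem 3.3.** *Let $c$ be any symmetric matrix with $\|c\|\le1$, and let $\epsilon\in(0,1]$. Set*

$$
K=\lceil\epsilon^{-22}\log^3(4n)\rceil,\qquad\beta=\frac{\log(4n)}{\epsilon},\qquad\lambda_0=\frac{1}{\epsilon^2\sqrt{K+2}}.
$$

*Run (1) with the oracle (4) and the decreasing rule with any $D_{\mathcal Y}\in[0,\sqrt n]$. Then, for an absolute constant $C$,*

$$
f^\star-\mathbb E\operatorname{tr}(cx_{K+1})\le C\epsilon n\qquad\text{and}\qquad\mathbb E\|\operatorname{diag}(x_{K+1})-\mathbf 1\|_1\le C\epsilon n.
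$$

We have not optimized the exponents. For a small fixed $\epsilon$, apply this theorem to $c/d$, with $c$ from Theorem 3.2. CGAL then succeeds in $\mathcal O(\log^3n)$ iterations. If we only replace (4) by the exact oracle, its $\ell_1$ gap stays at least $n$ for $n/\mathrm{polylog}(n)$ iterations.

A small $\ell_1$ gap is enough to recover a feasible point. Suppose $x\in\mathcal X$ has gap at most $\epsilon n$, and let $h$ be diagonal with $h_{vv}=\max\{1,x_{vv}\}^{-1/2}$. Then $\|(I-h)x^{1/2}\|_F^2\le\epsilon n$, so replacing $x$ by $hxh$ changes the objective by at most $2\sqrt\epsilon\,n$. Raising the diagonal to $\mathbf 1$ changes it by at most a further $\epsilon n$.

## 4 RELATED WORK

We are not aware of an earlier lower bound for eigenvector-based methods on randomly weighted max-cut instances. The closest results are the following.

**Jaggi (2013)** and **Lan (2014)** prove lower bounds for lmo methods on problems whose approximate solutions need many atoms. For (P), feasible points of rank $r$ come within $\mathcal O(n\|c\|/r)$ of the optimum (Mei et al., 2017). Counting atoms therefore cannot give growth in $n$ at fixed relative accuracy.

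**Halbey et al. (2026)** and **Grimmer and Liu (2026)** prove lower bounds over strongly convex sets, using specially constructed starting points or sets. Our domain is fixed, and our instances are drawn from standard distributions.

**Garber et al. (2023)** and **Wang et al. (2026)** obtain faster augmented Lagrangian rates. The former use a weak proximal oracle and a curvature condition, and the latter use uniformly convex domains. Neither improvement applies to (1).

**Yurtsever et al. (2021)** combine CGAL with sketching and a short randomized Lanczos iteration, and solve (P) on a graph with over twenty million vertices. Their analysis treats the oracle error as a loss to be tolerated. Our results show that such error can be essential, although Theorem 3.3 does not cover their Lanczos oracle.

**Klein and Lu (1996)** solve (P) with a nearly linear number of eigenvector computations. **Arora and Kale (2007)** obtain nearly linear running time on regular graphs using matrix exponentials, and **Carmon et al. (2019)** analyze the sketch (4). Polylogarithmic iteration counts are thus known for other algorithms. Theorem 3.3 borrows their oracle and the trace-exponential potential. Its purpose is to exhibit the separation within one algorithm.

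**Anderson (1958)** discovered localization by disorder. We use elementary forms of three standard tools from that theory: Lifshitz tail bounds, Combes–Thomas decay and the Wegner estimate (see Aizenman and Warzel, 2015). Our diagonal potential is chosen adaptively, so the estimates must hold for all nonnegative potentials at once. **Zhang (2016)** suppresses localized eigenvectors one at a time by subtracting their squared entries from the diagonal, as a heuristic for spectral clustering. Lemma A.1 shows that CGAL is forced into a similar procedure.

## 5 CONCLUSIONS

With an exact oracle, the feasibility guarantee of CGAL is essentially sharp in both $n$ and $k$ for the first $n^{1-o(1)}$ iterations on the random sparse instances above. No polynomially bounded choice of penalties and step-sizes removes this phase. An approximate oracle removes it in the $\ell_1$ norm.

The lower bounds are asymptotic in $n$ and do not address $k\gg n$, where a $1/k$ rate remains possible. They also do not cover warm starts or queries with negative coefficients. Extending Theorem 3.3 to truncated Lanczos and to the constant dual step-size rule remains open.

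## A Proof of the lower bounds

Throughout this appendix, $g=n^{-6}$ and $\kappa=n^{-a-14}$, and $n$ is large. Implied constants depend only on the fixed parameters of the theorem being proved.

For a vertex set $\mathcal W$, let $\mathcal W_1,\mathcal W_2,\dots$ be the connected components of the subgraph it induces. We order them so that $\theta_i=\lambda_{\max}(c[\mathcal W_i])$ is nonincreasing.

### A.1 One trap per oracle call

**Lemma A.1.** *Let $n\ge36$ and $\|c\|\le n$. Suppose that a set $\mathcal W$ and a number $\theta$ satisfy the following conditions.*

- *(i) For every $p\ge0$, every unit eigenvector $u$ of $c-\operatorname{Diag}(p)$ with eigenvalue at least $\theta$ has $|u(v)|\le\kappa$ for all $v\notin\mathcal W$.*
- *(ii) Every component has at most $S/4$ vertices.*
- *(iii) At least $n/S+1$ components have $\theta_i\ge\theta$.*
- *(iv) The values $\theta_i\ge\theta$ differ pairwise by at least $g$.*

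*Then $c$ is $(a,S)$-hard.*

*Proof.* Let $\mathcal T_k=\mathcal W_1\cup\dots\cup\mathcal W_k$. We show by induction on $k\le n/S$ that

$$
u_k(v)^2\le\tfrac13n^{-a-7}\qquad\text{for all }v\notin\mathcal T_k. \tag{5}
$$

Let $q=c-\operatorname{Diag}(p_k)$. The induction hypothesis gives $p_k\le n^a\cdot n\cdot\frac13n^{-a-7}=g/3$ on $\mathcal W_k$. This also holds for $k=1$, where $p_1=0$. Hence

$$\lambda_{\max}(q)\ge\lambda_{\max}(q[\mathcal W_k])\ge\theta_k-g/3.$$

Let $u$ be a unit eigenvector of $q$ with eigenvalue $E\ge\lambda_{\max}(q)-g/3$. By (iii) and (iv), $E\ge\theta_{k+1}+g/3\ge\theta$, so (i) applies to $u$.

Fix $i>k$. No edge joins two components, so the eigenvalue equation on $\mathcal W_i$ involves only $u[\mathcal W_i]$ and entries of $u$ outside $\mathcal W$. Therefore

$$
\big\|(EI-q[\mathcal W_i])\,u[\mathcal W_i]\big\|\le\|c\|\sqrt n\,\kappa\le n^{3/2}\kappa .
$$

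Since $p_k\ge0$, we have $EI-q[\mathcal W_i]\succeq(g/3)I$. Together with (i), this gives $|u(v)|\le3n^{3/2}\kappa/g$ for all $v\notin\mathcal T_k$.

Now expand $u_k$ in an orthonormal eigenbasis of $q$. The oracle error is at most $\kappa$, so the part of $u_k$ on eigenvalues below $\lambda_{\max}(q)-g/3$ has squared norm at most $3\kappa/g$. Applying Cauchy–Schwarz to the remaining part, we get for $v\notin\mathcal T_k$

$$
u_k(v)^2\le\frac{18n^4\kappa^2}{g^2}+\frac{6\kappa}{g}=18n^{-2a-12}+6n^{-a-8}\le\tfrac13n^{-a-7}.
$$

This proves (5).

Let $x\in\operatorname{conv}\{s_1,\dots,s_k\}$. By (5), $\sum_{v\notin\mathcal T_k}x_{vv}\le1$. By (ii), $|\mathcal T_k|\le kS/4\le n/4$. Hence $\sum_{v\in\mathcal T_k}(x_{vv}-1)\ge n/2$. Cauchy–Schwarz gives the first bound in (3). The second follows because the entries of $\operatorname{diag}(x)-\mathbf 1$ sum to zero. ∎

### A.2 Size and separation of the traps

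Both theorems construct $\mathcal W$ in the same way, on a graph of maximum degree $\Delta$. Each edge is *marked* or unmarked according to its own weight. We fix a family of at most $\Delta n$ connected vertex sets, called *seeds*. The marks determine which seeds are *active*. The set $\mathcal W$ consists of all vertices within distance $R$ of an active seed.

**Lemma A.2.** *Suppose that seeds are active independently, each with probability at most $\rho$. Suppose also that each seed is within distance $2R+1$ of at most $D$ others, where $D\ge1$ and $\mathrm e^2D\rho\le1$. Then, with probability at least $1-\Delta/n$, each component of $\mathcal W$ is a union of at most $2\log n$ $R$-neighborhoods of seeds.*

*Proof.* Link two seeds if their distance is at most $2R+1$. The active seeds of one component form a connected set under these links. A graph of maximum degree $D$ has at most $(\mathrm eD)^j$ connected $j$-element sets containing a given vertex. For $j=\lceil2\log n\rceil$, the probability that some connected set of $j$ seeds is entirely active is thus at most $\Delta n(\mathrm eD\rho)^j\le\Delta/n$. ∎

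**Lemma A.3.** *Suppose that $\theta\ge1/4$ and that, given the marks, the weights are independent with densities at most $n$. Then the probability that $\max_e|w_e|\le n$ and (iv) fails is at most $8\Delta^2/n$.*

*Proof.* Condition on the marks, which fixes the components. Suppose a component has top eigenvalue at least $\theta$. Let $u$ be its top unit eigenvector, extended by zero. Then $\sum_ew_e\langle b_e,u\rangle^2\ge1$. If $\max_e|w_e|\le n$, some edge $e$ touching the component has $\langle b_e,u\rangle^2\ge1/(\Delta n^2)$.

As a function of $w_e$, the top eigenvalue of that component is convex, and it has the subgradient $\frac14\langle b_e,u\rangle^2\ge1/(4\Delta n^2)$. The eigenvalues of the other components do not depend on $w_e$.

Fix $e$, a second component, and all weights except $w_e$. Consider the values of $w_e$ at which such a subgradient exists and the two top eigenvalues differ by less than $g$. By the subgradient inequality, these values lie in an interval of length $8\Delta n^2g$. That interval has probability at most $8\Delta n^3g$. Now sum over at most $\Delta n$ edges and $n$ components. ∎

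### A.3 Proof of Theorem 3.1

Put $\omega=\log n/\log\log n$ and

$$
R=\lceil12(a+14)\,\omega\rceil,\qquad t=t_0\sqrt\omega,\qquad\theta=\Delta t,
$$

where $t_0$ is a constant chosen below. The seeds are the edges. An edge is marked, and active, if $|w_e|>t$. We use the tail bound

$$\mathbb P(|w_e|>s)\le2\exp(-s^2/(8\delta^2))\qquad\text{for } s\ge2.$$

In particular, $\max_e|w_e|\le n$ and $\|c\|\le n$ with high probability.

**Size and separation.** In Lemma A.2 we may take $D=\Delta^{\mathcal O(R)}=\exp(\mathcal O(\omega))$, with a constant independent of $t_0$. Its hypothesis therefore holds once $t_0$ is large enough. With high probability, every component then has at most $\exp(\mathcal O(\omega))$ vertices.

Each edge is marked with probability between $\exp(-\mathcal O(\omega))$ and $1/2$. The conditional densities are thus $n^{o(1)}$, and Lemma A.3 gives (iv).

**Decay.** Let $m_v=\max_{e\ni v}|w_e|$, and call $v$ *rough* if $m_v>\sqrt t$. A self-avoiding path with $R$ vertices touches at most $\Delta R$ edges. If half of its vertices are rough, at least $R/4$ of these edges have $|w_e|>\sqrt t$. The probability that such a path exists is at most

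$$
n\,\Delta^R\,2^{\Delta R}\big(2\exp(-t/(8\delta^2))\big)^{R/4}=o(1),
$$

because $tR/\log n\to\infty$. Assume that no such path exists.

Let $(c-\operatorname{Diag}(p))u=Eu$ with $p\ge0$, $E\ge\theta$ and $\|u\|=1$. If $m_v\le t$, then $E+p(v)-c_{vv}\ge3\Delta t/4$. The eigenvalue equation at $v$ then gives

$$
|u(v)|\le\frac{m_v}{3t}\max_{v'\sim v}|u(v')|. \tag{6}
$$

Start at $v\notin\mathcal W$ with $u(v)\ne0$, and move $R$ times to a neighbor maximizing $|u|$. The first $R$ vertices touch no marked edge, so (6) applies to each of them. Thus $|u|$ strictly increases and the path is self-avoiding. At least half of these vertices are not rough, so $|u(v)|\le t^{-R/4}$. Since $\log t\ge\frac13\log\log n$ for large $n$, this is at most $\kappa$. This proves (i).

**Number of traps.** Choose at least $n/(\Delta+1)$ pairwise nonadjacent vertices. Their diagonal entries $c_{vv}$ are independent Gaussians with mean at least $-\Delta/4$ and variance at least $\delta^2/16$. Each exceeds $\theta$ with probability at least $\exp(-\mathcal O(\omega))$. By Chebyshev's inequality, with high probability at least $n\exp(-\mathcal O(\omega))$ of them do.

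Such a vertex touches an edge of weight at least $4t$, so it belongs to $\mathcal W$. Its component has $\theta_i\ge c_{vv}\ge\theta$. Dividing by the maximum component size leaves at least $n\exp(-\mathcal O(\omega))$ such components.

Conditions (ii) and (iii) now hold with $S=\exp(C\omega)$ for a large enough $C$. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 3.2

Here $\Delta=2d$ and $\|c\|\le d$. Let $\ell$ be the least positive integer with $\ell^d\log\ell\ge12d\log\log n$. Then $\ell\to\infty$ and $\ell^d\log\ell=\mathcal O(\log\log n)$. Put

$$
R=\lceil\log^2n\rceil,\qquad\gamma=\frac{\delta}{40\ell^2},\qquad\theta=d-\gamma.
$$

Split $\{1,\dots,m\}$ into intervals with between $\ell$ and $2\ell$ points. The seeds are the boxes formed as products of these intervals. Mark an edge if $w_e\ge1-\delta/\ell^2$, which has probability $\ell^{-2}$. A box $\mathcal Q$ is active if at least $|\mathcal Q|/4$ of its internal edges are marked.

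**Size and separation.** Boxes are active independently, each with probability at most

$$
2^{d|\mathcal Q|}\ell^{-|\mathcal Q|/2}\le\ell^{-\ell^d/4}\le(\log n)^{-3d}.
$$

Lemma A.2 applies with $D=\mathcal O(\log^{2d}n)$. With high probability, every component has $\mathcal O(\log^{2d+1}n)$ vertices. The conditional densities are at most $\ell^2/\delta$, so Lemma A.3 gives (iv).

**A spectral gap outside the active boxes.** For a vector $u$, put $z(v)=\chi(v)u(v)$, where $\chi$ is the parity vector. Then

$$
4\big(d\|u\|^2-u^\top cu\big)=\sum_{e=\{v,v'\}}w_e\big(z(v)-z(v')\big)^2+\sum_v\Big(4d-2\sum_{e\ni v}w_e\Big)z(v)^2. \tag{7}
$$

Every term on the right is nonnegative. Let $J_{\mathcal Q}$ be the contribution of the vertices and internal edges of an inactive box $\mathcal Q$.

Let $\mathcal A\subseteq\mathcal Q$ be the set of vertices touching no marked internal edge. Then $|\mathcal A|\ge|\mathcal Q|/2$, and each vertex of $\mathcal A$ has coefficient at least $2\delta/\ell^2$ in (7).

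Let $\bar z$ be the mean of $z$ on $\mathcal Q$, and let $V=\sum_{\mathcal Q}(z(v)-\bar z)^2$. The unweighted Laplacian of $\mathcal Q$ has spectral gap at least $4\sin^2(\pi/(4\ell))\ge\ell^{-2}$. As $w_e\ge1/2$, the edge part of $J_{\mathcal Q}$ is at least $V/(2\ell^2)$. Moreover, $|\mathcal A|\bar z^2\le2V+2\sum_{\mathcal A}z(v)^2$. Therefore

$$
\sum_{\mathcal Q}z(v)^2=V+|\mathcal Q|\bar z^2\le5V+4\sum_{\mathcal A}z(v)^2\le\frac{5\ell^2}{\delta}J_{\mathcal Q}.
$$

Summing over the inactive boxes, we obtain

$$
u^\top cu\le(d-2\gamma)\|u\|^2\quad\text{whenever $u$ vanishes on the active boxes.} \tag{8}
$$

**Decay.** Let $(c-\operatorname{Diag}(p))u=Eu$ with $p\ge0$, $E\ge\theta$ and $\|u\|=1$. Let $u^{(r)}$ agree with $u$ at distance at least $r$ from the active boxes and vanish elsewhere. Put $N_r=\|u^{(r)}\|^2$.

For $r\ge1$, take the inner product of the eigenvalue equation with $u^{(r)}$. By (8) and $p\ge0$,

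$$
\gamma N_r\le\big\langle u^{(r)},\,c\,(u-u^{(r)})\big\rangle\le\frac d4\,(N_{r-1}-N_{r+1}).
$$

The last step holds because only edges between distances $r-1$ and $r$ contribute, and each contributes at most $\frac18(u(v)^2+u(v')^2)$. Since $N_{r+1}\le N_r$, we get $N_{r+1}\le N_{r-1}/(1+4\gamma/d)$. Hence $N_{R+1}\le\exp(-\Omega(\ell^{-2}\log^2n))\le\kappa^2$, which proves (i).

**Number of traps.** Let $B\ge4$ be an integer. Consider a cube $\mathcal C$ with $B\ell$ points per side that avoids the boundary of the grid. Call it *deep* if every edge touching it has weight at least $1-\delta/(B\ell^2)$. Comparing with unit weights, a deep cube satisfies

$$
\lambda_{\max}(c[\mathcal C])\ge\Big(1-\frac{\delta}{B\ell^2}\Big)\,d\cos^2\frac{\pi}{2(B\ell+1)}\ge\theta
$$

for a large enough constant $B=B(d,\delta)$.

A deep cube contains a whole box, and that box is active. The diameter of the cube is at most $R$. It therefore lies in one component of $\mathcal W$, and this component has $\theta_i\ge\theta$.

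A cube is deep with probability at least

$$(B\ell^2)^{-2d(B\ell)^d}=\exp(-\mathcal O(\ell^d\log\ell))\ge(\log n)^{-\mathcal O(1)}.$$

We can place $\Omega(n/\ell^d)$ such cubes so that no edge touches two of them. By Chebyshev's inequality, with high probability at least $n/(\log n)^{\mathcal O(1)}$ of them are deep. Dividing by the maximum component size, we obtain (ii) and (iii) with $S=(\log n)^C$. Lemma A.1 completes the proof. ∎

## B Proof of Theorem 3.3

All implied constants in this appendix are absolute. Write $h_k=\operatorname{diag}(s_k)$, $z_k=\operatorname{diag}(x_k)$, $T_k=k(k+1)/2$ and $\lambda=\lambda_{K+1}=\epsilon^{-2}$. Then $x_{k+1}=\sum_{j\le k}(j/T_k)s_j$. Define

$$
p_k=\lambda_kz_k+\sum_{i=2}^k\sigma_iz_i,\qquad\Lambda_k=\lambda_k+\sum_{i=2}^k\sigma_i.
$$

The query at step $k$ is $c-\operatorname{Diag}(p_k)+\Lambda_kI$, and the shift does not affect (4). The decreasing rule gives $\sum_{i=2}^k\sigma_i\le\lambda_k$. So for $k\le K+1$, the vector $p_k\ge0$ has mean $\Lambda_k\le2\lambda$.

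We first show that very large entries of the $h_k$ carry little total mass. We then analyze the iteration with those entries removed.

**Accuracy of the oracle.** Work in an eigenbasis of the query $q$. Let $t_i\ge0$ be the distance of the $i$th eigenvalue from $\lambda_{\max}(q)$, with $t_1=0$. Then $u_i^2$ is proportional to $\xi_i^2\mathrm e^{-\beta t_i}$. By Jensen's inequality,

$$
\beta\sum_iu_i^2t_i\le\log\sum_iu_i^2\mathrm e^{\beta t_i}\le\log\frac{\|\xi\|^2}{\xi_1^2}.
$$

The right side has expectation at most $\log(4n)$, since $-\mathbb E\log\xi_1^2\approx1.27<\log4$. Comparing $s_k$ with $x^\star$ gives

$$
\mathbb E\operatorname{tr}(cs_k)-f^\star\ge\mathbb E\langle p_k,h_k-\mathbf 1\rangle-\epsilon n. \tag{9}
$$

**Mass of the large entries.** Let $\mathcal H_k=\{v:\beta\lambda_k\eta_kh_k(v)>1\}$, and put

$$
\phi_k=\frac1n\sum_{v\in\mathcal H_k}h_k(v),\qquad B=\sum_{k\le K}\phi_k,\qquad\psi=\sqrt{B/K}\le1.
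$$

We claim that

$$
\mathbb E\,\psi^2=\mathcal O(\epsilon^6). \tag{10}
$$

The function $\Phi(p)=\log\operatorname{tr}\exp(\beta(c-\operatorname{Diag}(p)))$ is convex and nonincreasing in $p$. Put $F_k=\Phi(0)-\Phi(p_k)$. We have $\Phi(0)\le\log n+\beta$, and Jensen's inequality gives $\Phi(p_k)\ge\log n-\beta(1+\Lambda_k)$. Hence $0\le F_k\le4\beta\lambda$.

Let $\Pi_k$ be $\exp(\beta(c-\operatorname{Diag}(p_k)))$ normalized to trace one, and let $\pi_k$ be its diagonal. The Golden–Thompson inequality $\operatorname{tr}\mathrm e^{A+A'}\le\operatorname{tr}(\mathrm e^A\mathrm e^{A'})$, valid for symmetric $A$ and $A'$, gives

$$
\Phi(p_k+\lambda_k\eta_kh_k)-\Phi(p_k)\le\log\sum_v\pi_k(v)\,\mathrm e^{-\beta\lambda_k\eta_kh_k(v)}\le-\tfrac12\pi_k(\mathcal H_k).
$$

The updates imply $p_{k+1}\ge(1-\eta_k)(p_k+\lambda_k\eta_kh_k)$. By monotonicity and convexity of $\Phi$,

$$
F_{k+1}\ge(1-\eta_k)\big(F_k+\tfrac12\pi_k(\mathcal H_k)\big).
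$$

We sum this inequality, using $1-\eta_k\ge1/3$ for $k\ge2$ and $\sum_{k\le K}\eta_k=\mathcal O(\log K)$. On every sample path,

$$
\sum_{k\le K}\pi_k(\mathcal H_k)=\mathcal O(\beta\lambda\log K). \tag{11}
$$

Given the past, $u_k=\zeta/\|\zeta\|$ with $\zeta\sim\mathcal N(0,\Pi_k)$. Put $\rho=\epsilon^6$. Since $\operatorname{tr}\Pi_k=1$, we have $\mathbb E\,\mathrm e^{-s\|\zeta\|^2}\le(1+2s)^{-1/2}$ for $s>0$. Taking $s=1/(2\rho^2)$ gives $\mathbb P(\|\zeta\|\le\rho)\le2\rho$. Also, except with probability $\rho$, we have $\zeta(v)^2\le2\log(2n/\rho)\,\pi_k(v)$ for all $v$. Therefore

$$
\mathbb E\phi_k\le3\rho+2\rho^{-2}\log(2n/\rho)\,\mathbb E\pi_k(\mathcal H_k).
$$

Both $\log(2n/\rho)$ and $\log K$ are $\mathcal O(\epsilon^{-1/2}\log(4n))$. With (11), this yields

$$\mathbb EB\le3\epsilon^6K+\mathcal O(\epsilon^{-16}\log^3(4n))=\mathcal O(\epsilon^6K),$$

which proves (10).

**Removing the large entries.** Let $h'_k$ be $h_k$ with its entries in $\mathcal H_k$ set to zero. Define $z'_k$, $y'_k$ and $p'_k$ from the $h'_j$ by the same linear recursions, with the same realized $\sigma_i$, starting from $z'_1=\mathbf 1$ and $y'_1=0$.

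Then $z_i-z'_i\ge0$ and $\|z_i-z'_i\|_1\le n\min\{1,2B/i\}$. Since $\int_0^\infty\min\{1,2B/s\}\,\frac{ds}{2\sqrt s}=2\sqrt{2B}$, we get

$$
0\le y_k-y'_k\le p_k-p'_k,\qquad\|p_k-p'_k\|_1\le(2+2\sqrt2)\lambda_0n\sqrt B\le5n\lambda\psi. \tag{12}
$$

Put $g_k=h'_k-\mathbf 1$ and $r_k=z'_k-\mathbf 1$. We have $\langle p_k,h_k\rangle\ge\langle p'_k,h'_k\rangle$ and $p'_k=y'_k+\lambda_kr_k+\Lambda_k\mathbf 1$. Hence

$$
\langle p_k,h_k-\mathbf 1\rangle\ge\langle y'_k+\lambda_kr_k,\,g_k\rangle-5n\lambda\psi-2n\lambda\phi_k. \tag{13}
$$

**Summation by parts.** Let $G_k=\sum_{j\le k}jg_j=T_kr_{k+1}$. Set $\mu_1=3\lambda_0$, and $\mu_k=\lambda_k/T_{k-1}$ for $k\ge2$. Then $\lambda_kr_k=\mu_kG_{k-1}$ and $y'_{k+1}-y'_k=\sigma_{k+1}G_k/T_k$. Therefore

$$
\begin{aligned}
\sum_{k\le K}k\langle y'_k+\lambda_kr_k,g_k\rangle={}&\langle y'_K,G_K\rangle+\frac{\mu_K}2\|G_K\|^2-\sum_{k\le K}\frac{\mu_kk^2}{2}\|g_k\|^2\\
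&+\sum_{k<K}\Big(\frac{\mu_k-\mu_{k+1}}2-\frac{\sigma_{k+1}}{T_k}\Big)\|G_k\|^2 .
\end{aligned}
$$

The last sum is nonnegative. Indeed, for $k\ge2$,

$$
T_k(\mu_k-\mu_{k+1})=\frac{2\lambda_k}{k-1}-(\lambda_{k+1}-\lambda_k)\ge\frac{\lambda_0}{\sqrt{k+1}}\ge2\sigma_{k+1},
$$

and for $k=1$ we use $3-\sqrt3\ge1/\sqrt2$. The same computation shows that $\mu_KT_K\ge\lambda$.

Next, $\mu_kk^2/2\le2\lambda_k$, and the definition of $\mathcal H_k$ gives $\|g_k\|^2\le n+n/(\beta\lambda_k\eta_k)$. Thus

$$
\frac1{T_K}\sum_{k\le K}\frac{\mu_kk^2}2\|g_k\|^2\le n\Big(\frac{4\lambda}K+\frac2\beta\Big).
$$

It remains to bound $y'_K$. Since $-\lambda\mathbf 1\le y'_K\le y_K$, each coordinate satisfies

$$|y'_K(v)|\le|y_K(v)|+\min\{\lambda,\ y_K(v)-y'_K(v)\}.$$

By (12) and $\|y_K\|^2\le n$, this gives $\|y'_K\|^2\le2n+10n\lambda^2\psi$.

Write $r=r_{K+1}$, and use $\langle y'_K,r\rangle\ge-\|y'_K\|^2/\lambda-\lambda\|r\|^2/4$. Averaging (13) with the weights $k/T_K\le2/K$, we arrive at

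$$
\sum_{k\le K}\frac k{T_K}\langle p_k,h_k-\mathbf 1\rangle\ge\frac\lambda4\|r\|^2-n\Big(\frac{4\lambda}K+\frac2\beta+\frac2\lambda+19\lambda\psi\Big). \tag{14}
$$

**Convergence of objective.** By (10), $\lambda\,\mathbb E\psi=\mathcal O(\epsilon)$. The other terms in the last bracket of (14) are also $\mathcal O(\epsilon)$. Combining (9) and (14) gives

$$
\mathbb E\operatorname{tr}(cx_{K+1})-f^\star\ge\frac\lambda4\,\mathbb E\|r\|^2-\mathcal O(\epsilon n). \tag{15}
$$

This proves the first claim.

**Convergence of feasibility.** The left side of (15) is at most $2n$, so $\mathbb E\|r\|^2=\mathcal O(\epsilon^2n)$. Finally,

$$
\mathbb E\|z_{K+1}-\mathbf 1\|_1\le\sqrt n\;\mathbb E\|r\|+2n\,\mathbb E\psi^2=\mathcal O(\epsilon n).
$$

This proves the second claim. ∎
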